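\documentclass[twocolumn,amsmath,amssymb]{revtex4}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\kT}{k_{\rm B}T}

\begin{document}

\title{A Short Proof of the Sagawa--Ueda Work Bounds: Measurement and Information Erasure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Sagawa--Ueda bound on the work of measurement is derived from a single use of Klein's inequality. The memory and bath start in canonical states, all entropies and mean energies are finite, and the measurement either satisfies Sagawa and Ueda's assumption on the post-measurement state or is efficient. A rotation of the measured system, controlled by the memory and bath, turns the slack in the bound into one relative entropy. The erasure bound and the trade-off between the two costs follow in a few lines. Classical measurements that leave the measured system undisturbed are included; an example shows that arbitrary classical interactions cannot be.
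\end{abstract}

\maketitle

How much work it takes to acquire and discard information is an old question of thermodynamics~\cite{Szilard,Brillouin,Landauer,Bennett}. Sagawa and Ueda~\cite{SU,Erratum} answered it with a lower bound for measurement, one for erasure, and one for their sum. The substantial part is the measurement bound, which they proved under an assumption on the post-measurement state. Their proof decomposes the entropy of that state twice and chains three inequalities: the increase of entropy under projection, the concavity of entropy, and Klein's inequality. In this Letter, we prove the same bound under the same assumption with Klein's inequality alone, applied once to a unitary image of the initial state. No entropy of a post-measurement state has to be computed. The only inequality behind the proof is $\ln x\le x-1$.

We use the setting of Ref.~\cite{SU}. The Hilbert space of a memory M is an orthogonal sum of sectors labeled by the outcomes $k=0,1,\dots,N$, and sector $0$ is the standard one. Sector $k$ has projector $P_k$, Hamiltonian $H^{\rm M}_k$, and free energy $F_k\equiv-\kT\ln\tr e^{-\beta H_k^{\rm M}}$, where $\beta\equiv1/\kT$. A heat bath B has Hamiltonian $H^{\rm B}$ and free energy $F^{\rm B}$. With $K_k\equiv H^{\rm M}_k+H^{\rm B}$, the canonical state of M+B in sector $k$ is
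\begin{equation}
\gamma_k\equiv e^{\beta(F_k+F^{\rm B}-K_k)}P_k .
\label{gamma}
\end{equation}
We write $S(\rho)\equiv-\tr\rho\ln\rho$, take logarithms on supports, and suppress identity factors. Hilbert spaces are separable. If they are infinite-dimensional, the partition functions, entropies, and mean energies that appear are assumed finite.

A system S starts in an arbitrary state $\rho$, and M+B starts in $\gamma_0$. A unitary $U$ couples them, and the sector of M is read out. This leaves
\[
\rho'\equiv\sum_kP_kU(\rho\otimes\gamma_0)U^\dagger P_k .
\]
The probability $p_k$ of outcome $k$ and the corresponding state $\rho_k$ of M+B are defined by $p_k\rho_k\equiv\tr_{\rm S}[P_k\rho'P_k]$. Outcomes with $p_k=0$ are omitted from averages. The assumption of Ref.~\cite{SU} is that
\begin{equation}
\rho'=\sum_{k,i}M_{ki}\rho M_{ki}^\dagger\otimes\rho_{ki},
\label{assumption}
\end{equation}
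where the $\rho_{ki}$ are states of M+B with mutually orthogonal supports, $\rho_{ki}$ lies in sector $k$, and the operators $E_k\equiv\sum_iM_{ki}^\dagger M_{ki}$ form a POVM. As an alternative to Eq.~(\ref{assumption}), we allow the measurement to be \emph{efficient}, meaning that $\tr_{\rm MB}[P_k\rho'P_k]=M_k\rho M_k^\dagger$ with $E_k\equiv M_k^\dagger M_k$ a POVM. According to Ref.~\cite{ANR}, this is the case treated in the erratum~\cite{Erratum}.

The work of measurement and the mean change of free energy are
\begin{align*}
W_{\rm meas}&\equiv\sum_kp_k\tr[\rho_kK_k]-\tr[\gamma_0K_0],\\
\Delta F&\equiv\sum_kp_kF_k-F_0 .
\end{align*}
The information is quantified by $H\equiv-\sum_kp_k\ln p_k$ and by the QC-mutual information~\cite{SU08}
\begin{equation}
I\equiv S(\rho)+H+\sum_k\tr\bigl[\sqrt{E_k}\rho\sqrt{E_k}\,\ln\bigl(\sqrt{E_k}\rho\sqrt{E_k}\bigr)\bigr].
\label{I}
\end{equation}

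The first statement to be proved is that every measurement that obeys Eq.~(\ref{assumption}), or is efficient, satisfies
\begin{equation}
W_{\rm meas}\ge\Delta F-\kT\,(H-I).
\label{meas}
\end{equation}
The bound also holds if the work is evaluated after a further unitary $U_{\rm f}$ of M+B that keeps each $\rho_k$ in its sector.

The second statement concerns erasure. Here M+B starts in $\sum_kp_k\gamma_k$ and evolves unitarily into a state $\omega$ supported in sector $0$. The work $W_{\rm eras}\equiv\tr[\omega K_0]-\sum_kp_k\tr[\gamma_kK_k]$ then satisfies
\begin{equation}
W_{\rm eras}\ge\kT H-\Delta F .
\label{eras}
\end{equation}

Adding (\ref{meas}) and (\ref{eras}) gives, under the same hypotheses, the trade-off
\begin{equation}
W_{\rm meas}+W_{\rm eras}\ge\kT I .
\label{sum}
\end{equation}
Wherever the feedback bound $W^{\rm S}_{\rm ext}\le-\Delta F^{\rm S}+\kT I$ of Ref.~\cite{SU08} applies, subtracting (\ref{sum}) from it shows that the net extracted work is at most $-\Delta F^{\rm S}$, as the ordinary second law demands. We make no other use of the feedback bound.

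Classical measurements that do not disturb S obey Eq.~(\ref{assumption}). Let $\rho$ be diagonal in a basis $|s\rangle$, and let $\gamma_0=\sum_ar_a|a\rangle\langle a|$, where each basis vector $|a\rangle$ of M+B lies in one sector. Suppose that $U|s,a\rangle=|s,\pi_s(a)\rangle$ for permutations $\pi_s$. Then
\[
\rho'=\sum_aM_a\rho M_a^\dagger\otimes|a\rangle\langle a|,\quad
M_a\equiv\sum_s\sqrt{r_{\pi_s^{-1}(a)}}\,|s\rangle\langle s| ,
\]
and $I$ is the classical mutual information between $s$ and $k$.

Reference~\cite{SU} asserts Eq.~(\ref{assumption}) for all classical permutations. We do not prove that assertion, because it is false, and (\ref{meas}) itself fails in that generality. Let S be a bit in a pure state $|0\rangle$, let sector $0$ consist of two levels with energies $0$ and $\varepsilon>0$, and let $U$ swap these two bits. The outcome is always $0$, so $H=I=\Delta F=0$, yet $W_{\rm meas}=-\varepsilon/(1+e^{\beta\varepsilon})<0$. A similar swap is used in Ref.~\cite{ANR}.

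A small model shows the idea of the proof. Let S be an unbiased bit $s$. Let M consist of a record bit $k$ and an internal bit $i$, with all levels degenerate and the bath uncoupled. The interaction copies $s$ into the record and then adds $i$ to $s$ modulo 2. Equation~(\ref{assumption}) holds with $M_{ki}=|k\oplus i\rangle\langle k|/\sqrt2$. Here $I=H=\ln2$ and $W_{\rm meas}=\Delta F=0$, so (\ref{meas}) is an equality. Given $k$ alone, S is completely mixed, and the information $I$ is not visible in its state. But $i$ is still stored in the memory, and flipping S when $i=1$ restores $s=k$ without changing the state of the memory. Such a controlled correction is available whenever Eq.~(\ref{assumption}) holds.

Before the proofs, we recall Klein's inequality~\cite{Klein}. Let $\sigma=\sum_ar_a|a\rangle\langle a|$ and $\Omega=\sum_bw_b|b\rangle\langle b|$ be spectral decompositions of two states, with zero eigenvalues omitted, and let the support of $\Omega$ contain that of $\sigma$. The numbers $t_{ab}\equiv|\langle a|b\rangle|^2$ obey $\sum_bt_{ab}=1$ and $\sum_at_{ab}\le1$. By $\ln x\le x-1$,
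\begin{align}
D(\sigma\|\Omega)&\equiv-S(\sigma)-\tr[\sigma\ln\Omega]
=\sum_{a,b}t_{ab}\,r_a\ln\frac{r_a}{w_b}\nonumber\\
&\ge\sum_{a,b}t_{ab}(r_a-w_b)\ge0 .
\label{klein}
\end{align}

We now prove (\ref{meas}), first in finite dimensions. The polar decomposition of $M_{ki}\sqrt\rho$ gives a unitary $V_{ki}$ on S such that
\begin{equation}
V_{ki}M_{ki}\rho M_{ki}^\dagger V_{ki}^\dagger=\sqrt\rho\,M_{ki}^\dagger M_{ki}\sqrt\rho .
\label{polar}
\end{equation}
Let $C$ be the unitary that applies $V_{ki}$ to S when M+B is in the support of $\rho_{ki}$, and acts trivially on the orthogonal complement of these supports. It is well defined because the supports are orthogonal, and it commutes with every $P_k$. With $G_k\equiv\sqrt\rho\,E_k\sqrt\rho$, define two states
\[
\sigma\equiv CU(\rho\otimes\gamma_0)U^\dagger C^\dagger,\qquad
\Omega\equiv\sum_kG_k\otimes\gamma_k .
\]
By Eqs.~(\ref{assumption}) and (\ref{polar}), $P_k\sigma P_k=\sum_i\sqrt\rho\,M_{ki}^\dagger M_{ki}\sqrt\rho\otimes\rho_{ki}$. Therefore
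\begin{equation}
\tr_{\rm MB}[P_k\sigma P_k]=G_k,\qquad
\tr_{\rm S}[P_k\sigma P_k]=p_k\rho_k .
\label{marginals}
\end{equation}
(For an efficient measurement, $C\equiv\sum_kV_k\otimes P_k$ gives the same two equations.) If $\Pi_k$ projects onto the support of $G_k$, then $\sum_k\Pi_k\otimes P_k$ projects onto the support of $\Omega$. This projector has expectation $\sum_k\tr G_k=1$ in $\sigma$, so (\ref{klein}) applies. Since $\Omega$ is a tensor product in each sector, Eq.~(\ref{marginals}) gives
\[
-\tr[\sigma\ln\Omega]=-\sum_k\tr[G_k\ln G_k]-\sum_kp_k\tr[\rho_k\ln\gamma_k].
\]
The first term is $S(\rho)+H-I$ by Eq.~(\ref{I}), because $G_k=Y^\dagger Y$ and $\sqrt{E_k}\rho\sqrt{E_k}=YY^\dagger$, with $Y=\sqrt{E_k}\sqrt\rho$, have the same nonzero eigenvalues. The second term is $S(\gamma_0)+\beta(W_{\rm meas}-\Delta F)$ by Eq.~(\ref{gamma}). Subtracting $S(\sigma)=S(\rho)+S(\gamma_0)$, we obtain
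\begin{equation}
\beta(W_{\rm meas}-\Delta F)+H-I=D(\sigma\|\Omega)\ge0 ,
\label{identity}
\end{equation}
which is (\ref{meas}). The unitary $C$ is only a device of the proof and need not be performed.

The same argument covers infinite dimensions and the final unitary $U_{\rm f}$. Apart from Eq.~(\ref{marginals}), it uses $C$ only to keep the nonzero eigenvalues of $U(\rho\otimes\gamma_0)U^\dagger$ unchanged. For this it suffices that $C$ be a contraction. Indeed, Eq.~(\ref{marginals}) gives $\tr\sigma=1$, so the positive operator $1-C^\dagger C$ has zero expectation in that state, and $C$ is isometric on its support. In infinite dimensions we may thus take the $V_{ki}$ to be the partial isometries given by the polar decomposition. To include $U_{\rm f}$, replace $C$ by $\sum_kU_{\rm f}R_kC$, where $R_k$ projects onto the support of $\rho_k$. This is again a contraction commuting with every $P_k$. It replaces $P_k\sigma P_k$ by $U_{\rm f}P_k\sigma P_kU_{\rm f}^\dagger$, so Eq.~(\ref{marginals}) holds with $U_{\rm f}\rho_kU_{\rm f}^\dagger$ in place of $\rho_k$.

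We next prove (\ref{eras}), by the standard argument also used in Ref.~\cite{SU}. The nonzero eigenvalues of $\omega$ are those of the operators $p_k\gamma_k$, so $S(\omega)=H+\sum_kp_kS(\gamma_k)$. Equation~(\ref{gamma}) gives $S(\gamma_k)=\beta(\tr[\gamma_kK_k]-F_k-F^{\rm B})$ and $-\tr[\omega\ln\gamma_0]=\beta(\tr[\omega K_0]-F_0-F^{\rm B})$. Hence
\[
\beta(W_{\rm eras}+\Delta F)-H=D(\omega\|\gamma_0)\ge0 .
\]
This proves (\ref{eras}), and with it (\ref{sum}).

Several derivations of work bounds for measurement have appeared since Ref.~\cite{SU}. Funo, Watanabe, and Ueda~\cite{FWU} and Morikuni and Tajima~\cite{MT} used fluctuation theorems. Tajima~\cite{Tajima} used the entanglement of formation and the monotonicity of relative entropy. Abdelkhalek, Nakata, and Reeb~\cite{ANR} and Minagawa \emph{et al.}~\cite{Minagawa} gave exact entropy balances, and Ref.~\cite{Ono} extends such bounds to generalized probabilistic theories. These works do not need Eq.~(\ref{assumption}), but in place of $I$ they use, or compare with, the Groenewold--Ozawa gain~\cite{GO}, which is the mean entropy reduction of S given $k$. The two quantities agree for efficient measurements, and in that case our argument is essentially the averaged form of the one in Ref.~\cite{MT}. Under Eq.~(\ref{assumption}) they can differ. In the model above the gain is $0$ while $I=\ln2$, so the bound in terms of the gain misses (\ref{meas}) by $\kT\ln2$. Recovering (\ref{meas}) from the exact balances requires a further estimate of the correlation between S and M+B, which is what the concavity step of Ref.~\cite{SU} supplies.

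The ingredients of our proof are known. Equation~(\ref{polar}) is the unitary ``readjustment'' of Fuchs~\cite{Fuchs} (see also Ref.~\cite{FJ}), and Sagawa and Ueda use the equality of entropies that it implies. Writing dissipation as a relative entropy is likewise standard~\cite{ELV,RW}. What we add is to assemble all the readjustments into one controlled unitary $C$ and to compare the result with the one state $\Omega$. The three estimates of the original proof then become the single relative entropy in Eq.~(\ref{identity}).

\end{document}
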